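# A Converse to Factored Probabilistic Belief Tracking for Invertible and Recurrent Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bonet and Geffner showed that probabilistic beliefs can be tracked exactly, with one table per beam, when the variables shared among beams are backward deterministic. We ask what else can make exact tracking compact. We consider finite models in which transition matrices are invertible, every transition can be undone, and each variable can receive soft evidence of any strength. A tracker may be any scheme that updates $d$ real numbers continuously and returns exact marginals. We show that every such tracker implies a re-encoding of the state into *one backward-deterministic variable and context-dependent beams of total size* $O(d^3)$, where each beam is tracked by a table or by a *matchgate*. The second kind cannot be dropped, as it can be exponentially smaller than any tables. When the model is also a 2-slice Bayesian network whose evidence ranges over all positive likelihoods on its causal beams, tables suffice, and the least $d$ is *exactly* their number of free parameters. For 1-line SLAM with such evidence, it is $n2^n-1$.

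## 1 Introduction

A belief over $n$ variables has exponentially many entries, so exact belief tracking is practical only when the model allows beliefs to be encoded with far fewer numbers. Bonet and Geffner [2016] identified a large class of such models. Their *probabilistic beam tracking* (PBT) covers the state variables with causally closed sets, called beams, and updates a separate table for each. The tables multiply out to the exact belief provided that every variable in two or more beams is *backward deterministic*, meaning that its previous value can be recovered from its current value and the history. Shared variables that fail this test are sampled.

This is a sufficient condition for one representation. It leaves open whether mixtures, auxiliary variables, or learned encodings could track many other models exactly, or track the same models with less memory.

In this work we prove a converse that covers all continuously updated representations. It holds for *regular* models: those with invertible transition matrices, transitions that can be undone, and soft evidence of any strength on each variable. Let $d$ be the least number of real numbers with which the marginals of such a model can be tracked exactly.

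1. *Compact tracking implies beams.* The model has a backward-deterministic decomposition of size at most $8(d+1)^3$ into table beams and matchgate beams. Conversely, a decomposition of size $s$ gives $d\le 10s$ (Theorem 1).
2. *Matchgate beams are a real extension.* There is a model with $d=O(n^2)$ for which every decomposition into tables has size at least $2^{n-1}$ (Theorem 2).
3. *Tables are optimal in the setting of PBT.* For a regular 2-slice dynamic Bayesian network (2-DBN) with arbitrary soft evidence on its causal beams, $d$ equals the number of free parameters of a decomposition into tables (Theorem 3).

As an illustration, the 1-line SLAM problem of Murphy [1999] has $n$ beams of two variables each, which share the location of the agent. If moves can fail, an exact tracker that handles all positive likelihoods on these beams needs $n2^n-1$ numbers. It cannot save a single number over the flat belief.

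We first review related work and define filters and decompositions. We then derive the upper bound and the example, prove the lower bound, and recover the beams from it. The exact result for 2-DBNs and a discussion close the paper.

## 2 Background and Related Work

Backward determinism comes from non-probabilistic belief tracking [Bonet and Geffner, 2014], and covers the permutation actions of Amir and Russell [2003]. Boyen and Koller [1998] observed that exact beliefs in a DBN generally lose their independence structure, which does not by itself exclude other compact encodings. Pfeffer [2001] characterized when marginals suffice for prediction. Other exact methods reduce a hidden Markov model algebraically [Grigoletto and Ticozzi, 2022] or exploit symmetries among its variables [Hameedi, 2026]. We know of no earlier characterization of the factored finite models that have compact exact filters.

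Our proof uses known ideas from three areas.

- Studying filters through the Lie algebra generated by prediction and conditioning is the *estimation algebra* method [Brockett and Clark, 1980; Hazewinkel and Marcus, 1982]. Bounding the dimension of a filter by the rank of a derivative is also standard; see Emerson [2026] for a recent use. That literature mostly asks whether a finite-dimensional filter exists. Here one always exists, and the issue is its size.
- The fact that an element with two eigenvalues forces a representation to be minuscule is classical [Serre, 1979].
- Matchgates are due to Valiant [2002], and their description by free fermions to Terhal and DiVincenzo [2002], among others. The matrices in our example are the gates that Bravyi *et al.* [2014] simulate in order to decode surface codes. We do not claim their compact simulation as new.

The closest result in form is the classification of Lie algebras generated by Pauli operators [Aguilar *et al.*, 2024], where free fermions are likewise the only small connected case. Our generators are arbitrary invertible stochastic matrices and events, and our conclusion is a factorization of the transition probabilities themselves.

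## 3 Model, Filters, and Decompositions

**Model.** The state variables have finite domains with at least two values, and $\Omega$ is the set of their joint values. For a set $B$ of variables, $X_B$ is their joint value. Each of finitely many actions $a$ has a transition matrix $K_a$, whose entry $(x',x)$ is $tr(x'|x,a)$.

A *sensor* is an event $C\subseteq\Omega$. Its indicator function is $1_C$, and $D_C$ is the corresponding diagonal matrix. A *reading* $(C,t)$, for $t\in\mathbb R$, is soft evidence that multiplies the belief by $e^{t1_C}$. For instance, observing $1_C$ plus Gaussian noise produces such readings. Readings of the events $X_B=v$ combine into any positive likelihood on $B$.

**Histories and Beliefs.** A history $h$ is a finite sequence of actions and readings. Its matrix $M_h$ is the product, from right to left, of the matrices $K_a$ and $e^{tD_C}$ of its steps. The belief $B^h$ is proportional to $M_h\mathbf 1$. The prior is thus uniform, and other priors are obtained through initial readings.

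**Regular Models.** A model is *regular* if it satisfies three conditions.

- *Invertibility:* every $K_a$ is invertible.
- *Recurrence:* if $tr(x'|x,a)>0$, some action sequence leads from $x'$ to $x$ with positive probability.
- *Local sensing:* every event $V=v$, for a state variable $V$, is a sensor.

An action that is made to fail with probability $\epsilon$ is invertible for all but finitely many $\epsilon$. Recurrence allows static variables, and moves that have opposite moves. All beliefs in a regular model are positive, since no $K_a$ has a zero row.

**Definition 1 (Filter).** A *filter of dimension $k$* assigns to each history a memory $m(h)$ in a set $S\subseteq\mathbb R^k$ such that:

1. $m(h,a)=F_a(m(h))$ and $m(h,(C,t))=F_C(m(h),t)$ for continuous maps $F_a$ and $F_C$;
2. the marginal of each state variable under $B^h$ is a function of $m(h)$.

The *dimension* $d$ of the model is the least dimension of a filter.

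No limit is placed on computation, and the function in the second condition is arbitrary.

**Definition 2 (Decomposition).** A *backward-deterministic decomposition* consists of the following.

1. A partition of $\Omega$ into *blocks* $\Omega_z$, and a finite set of *beams* $b$ with domains $Y_b$. Each block has a set $A(z)$ of *active* beams and is identified with $\prod_{b\in A(z)}Y_b$, so that states are written $(z,y)$. Each beam is active in some block.
2. For each action, permutations $\pi_a$ of the blocks and $\sigma_a$ of the beams with $A(\pi_az)=\sigma_aA(z)$, and stochastic matrices $T_{a,b}$ from $Y_b$ to $Y_{\sigma_ab}$, such that
$$tr(z',y'|z,y,a)=[z'=\pi_az]\prod_{b\in A(z)}T_{a,b}(y'_{\sigma_ab}\,|\,y_b).\tag{1}$$
3. A linear space $E$ of real functions of $z$, containing the constants and invariant under each $\pi_a$, such that every sensor has the form
$$1_C(z,y)=f_C(z)+\sum_{b\in A(z)}f_{C,b}(y_b),\qquad f_C\in E.\tag{2}$$

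Here $z$ is the external variable. It is backward deterministic, with regression $\pi_a^{-1}$. The $y_b$ are the internal variables.

*Example:* Take a regular model that is belief decomposable in the sense of Bonet and Geffner. Since beliefs are positive, each action permutes the values of each external variable. Let $z$ be the joint value of these variables. Create a beam for each original beam $j$ and each value $z_j$ of its external variables. This beam is active when $z$ agrees with $z_j$, and ranges over the values of the internal variables of $j$. With $E$ the constants, this is a decomposition, and $\sum_b|Y_b|$ is the number of entries in the tables of PBT.

Definition 2 also allows the state to be re-encoded, the beams to depend on the context $z$ and be permuted, and one factor to depend on $z$ alone.

**Matchgates.** Consider the complex space with one basis vector for each string of $r$ bits. Let $\mathsf X_i,\mathsf Y_i,\mathsf Z_i$ be the Pauli matrices on bit $i$, and let
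$$c_{2i-1}=\mathsf Z_1\cdots\mathsf Z_{i-1}\mathsf X_i,\qquad c_{2i}=\mathsf Z_1\cdots\mathsf Z_{i-1}\mathsf Y_i .$$
We call an invertible matrix $U$ a *matchgate of order $r$* if conjugation by $U$ preserves the span of $c_1,\dots,c_{2r}$. The term thus includes whole matchgate circuits.

Matchgates form a group. It contains the nonzero scalars, the exponentials of linear combinations of products $c_kc_l$, and every invertible matrix $\lambda I+\mu c_kc_l$. Conjugation by $U$ is described by a $2r\times2r$ matrix $R(U)$, with $R(UU')=R(U)R(U')$. The $c_k$ generate all matrices, so $R(U)$ determines $U$ up to a scalar.

**Definition 3 (Size).** Some beams of a decomposition may be designated *matchgate beams*. Such a beam has an order $r_b\geq1$ and a linear map $J_b$ that sends the values in $Y_b$ to nonzero multiples of distinct strings of $r_b$ bits. We require that:

1. each $f_{C,b}$ is an affine function of the bits;
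2. for each action, $\sigma_ab$ is a matchgate beam of the same order, and $J_{\sigma_ab}T_{a,b}=UJ_b$ for some matchgate $U$.

The other beams are *table beams*. The *size* of the decomposition is
$$\dim E+\sum_{\text{table beams}}|Y_b|+\sum_{\text{matchgate beams}}r_b^2 .$$

**Theorem 1.** *Let a regular model have dimension $d$, and let $s$ be the least size of a decomposition of it. Then $d\le10s$ and $s\le 8(d+1)^3$.*

Section 4 proves the first inequality, and Sections 5 and 6 the second.

## 4 Tracking with Tables and Matchgates

### 4.1 Equations for the Factors

Given a decomposition, all beliefs have the form
$$B^h(z,y)\propto e^{f^h(z)}\prod_{b\in A(z)}B^h_b(y_b),\qquad f^h\in E.\tag{3}$$
The argument is the induction of Bonet and Geffner. Initially $f^h=0$ and $B_b^h=\mathbf 1$. By (1), an action replaces $f^h$ with $f^h\circ\pi_a^{-1}$, and gives beam $\sigma_ab$ the factor $T_{a,b}B^h_b$. By (2), a reading adds $tf_C$ to $f^h$ and multiplies $B_b^h$ by $e^{tf_{C,b}}$.

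We store $f^h$ and the factors of the table beams directly. The factor of a matchgate beam $b$ is $N\mathbf 1$, where $N$ is the product of the local matrices applied so far, starting from some beam $b_0$. The matrix $N$ is nonnegative. It is also invertible, because the $T_{a,b}$ are tensor factors of invertible matrices.

Since $\mathsf Z_i$ is a multiple of $c_{2i-1}c_{2i}$, readings act as matchgates. Hence $J_bN=UJ_{b_0}$ for a matchgate $U$. We store $b_0$, $R(U)$, and $|\det N|$, which takes $8r_b^2+2\le10r_b^2$ real numbers with continuous updates. The first two determine $N$ up to a scalar, and nonnegativity and $|\det N|$ determine the scalar. Thus $d\le10s$.

### 4.2 A Model with No Small Tables

**Lemma 1.** *In any decomposition, a sensor depends on at most one $y_b$ within each block. If all the events $X_B=v$ are sensors, the same holds for $X_B$.*

*Proof.* If two terms $f_{C,b}$ in (2) were nonconstant, $1_C$ would take at least three values. Two nonconstant indicators that depend on different coordinates hold simultaneously at some state, which is impossible for different values of $X_B$. ∎

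*Example:* In *Switches* there are $n\ge2$ bits $V_1,\dots,V_n$ in a row. Action $a_i$ flips both $V_i$ and $V_{i+1}$ with probability $0.9$, and otherwise does nothing. The sensors are the events $V_i=v$. The model is regular.

Switches can be written as a 2-DBN by adding a coin that decides success, is redrawn at each step, and is never sensed. The beams are then the pairs $\{\text{coin},V_i\}$, the same shape as in 1-line SLAM, and PBT would sample the coin.

**Theorem 2.** *Switches has a decomposition of size $n^2+1$. Every decomposition of it with only table beams has size at least $2^{n-1}$.*

*Proof.* We have $K_{a_i}=0.1I+0.9\,\mathsf X_i\mathsf X_{i+1}$, and $\mathsf X_i\mathsf X_{i+1}$ is a multiple of $c_{2i}c_{2i+1}$. So the whole state is one matchgate beam of order $n$.

Now take any decomposition and a state $x\in\Omega_z$. Actions may fail, so they fix every block, and $\Omega_z$ contains all $2^{n-1}$ states with the parity of $x$.

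Repeat $a_i$ a positive number of times so that the resulting permutation of the beams is the identity. The distribution reached from $x$ is supported on $x$ and on $x$ with bits $i,i+1$ flipped. By (1) it is a product distribution, so these two states differ in just one $y_b$. By Lemma 1, both $V_i$ and $V_{i+1}$ are functions of this $y_b$ on $\Omega_z$. As this holds for every $i$, one $y_b$ determines all the bits, and $|Y_b|\ge2^{n-1}$. ∎

## 5 A Lower Bound for All Filters

Fix a regular model. Let $\mathfrak g$ be the complex span of the matrices
$$M_h^{-1}D_CM_h,\qquad h\text{ a history},\ C\text{ a sensor}.$$
Concatenating histories gives $M_h^{-1}\mathfrak gM_h\subseteq\mathfrak g$, and equality follows by dimension. So $\mathfrak g$ is invariant under conjugation by the group that the $M_h$ generate. This group contains $e^{tG}$ for each spanning matrix $G$. Differentiating at $t=0$ gives $[G,\mathfrak g]\subseteq\mathfrak g$, so $\mathfrak g$ is a Lie algebra.

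**Lemma 2.** $d+1\ge\dim(\mathfrak g\mathbf 1)$, *where* $\mathfrak g\mathbf 1=\{G\mathbf 1:G\in\mathfrak g\}$.

*Proof.* We first show that the memory determines the joint belief. Extend $h$ with a reading of strength $t_{V,v}$ for each event $V=v$. The resulting marginals are determined by $m(h)$ and $t$. They form the gradient of
$$\log\sum_xB^h(x)\exp\Big(\sum_Vt_{V,x_V}\Big),$$
which vanishes at $t=0$. So $m(h)$ determines this function. It then determines $B^h$, because exponentials of distinct linear forms are linearly independent.

Next, regard the strengths $t_1,t_2,\dots$ of the readings in a history $h$ as variables. If the $i$-th reading is of $C_i$ and follows the prefix $h_i$, then
$$M_h^{-1}\,\partial M_h/\partial t_i=M_{h_i}^{-1}D_{C_i}M_{h_i}.\tag{4}$$
For some history, the matrices (4) span $\mathfrak g$. Indeed, suppose that they span a proper subspace. Since $M_h^{-1}\mathfrak gM_h=\mathfrak g$, some matrix $M_h^{-1}(M_{h'}^{-1}D_CM_{h'})M_h$ lies outside it. Appending $h'$ and a reading of $C$ enlarges the span, and we can repeat this until the span is $\mathfrak g$.

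At such a history, the derivative of $t\mapsto M_h\mathbf 1$ has rank $\dim(\mathfrak g\mathbf 1)$. Normalization lowers the rank by at most one. So we can select $k=\dim(\mathfrak g\mathbf 1)-1$ of the strengths such that, with the others fixed, the belief is injective on an open subset of $\mathbb R^k$. The memory is then a continuous injection from that set into $\mathbb R^d$. Invariance of domain gives $k\le d$. ∎

## 6 Recovering the Beams

We use the following standard facts about complex Lie algebras and their finite-dimensional modules [Bourbaki, I §6, VII §3, VIII §§5 and 7; Fulton and Harris, 1991].

**(F1)** If a Lie algebra of matrices splits its underlying space into irreducible modules, it is the direct sum of its center and of simple ideals. An irreducible module of a direct sum of simple algebras is a tensor product of irreducible modules of the summands, which are unique up to isomorphism.

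**(F2)** The Cartan subalgebras of a simple algebra are conjugate under inner automorphisms. Its automorphisms, modulo the inner ones, are the symmetries of its Dynkin diagram.

**(F3)** A nontrivial irreducible module of a simple algebra is *minuscule* if $\langle y,\alpha^\vee\rangle\in\{-1,0,1\}$ for all its weights $y$ and all roots $\alpha$. An algebra of rank $\rho$ has at most $\rho$ such modules. The complete list is:

- the exterior powers $\Lambda^k\mathbb C^{\rho+1}$ of $\mathfrak{sl}_{\rho+1}$, for $1\le k\le\rho$;
- the spin module of $\mathfrak{so}_{2\rho+1}$ and the two half-spin modules of $\mathfrak{so}_{2\rho}$;
- the standard modules of $\mathfrak{sp}_{2\rho}$ and $\mathfrak{so}_{2\rho}$, of dimension $2\rho$;
- two modules of $E_6$ of dimension 27, and one of $E_7$ of dimension 56.

### 6.1 The External Variable

**Lemma 3.** *There is a partition of $\Omega$ into blocks such that each action takes $\Omega_z$ into $\Omega_{\pi_az}$, for a permutation $\pi_a$. Moreover, some action sequence $\omega$ has a matrix $M_\omega$ that is block diagonal with strictly positive blocks.*

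*Proof.* Since $\det K_a\neq0$, there is a permutation $P_a$ of $\Omega$ with $tr(P_ax|x,a)>0$ for all $x$. Let $\Pi$ be the group generated by the $P_a$. It is finite, so each $\tau\in\Pi$ is a product of the $P_a$. The corresponding action sequence can take every $x$ to $\tau x$.

Call an action sequence *idle* if its matrix has a positive diagonal. Write $x\Rightarrow x'$ if some idle sequence can take $x$ to $x'$. This relation is reflexive and transitive, and it has two further properties.

- If $x\Rightarrow x'$, then $\tau x\Rightarrow\tau x'$ for $\tau\in\Pi$. To see this, put the idle sequence between sequences for $\tau^{-1}$ and $\tau$.
- If $tr(x'|x,a)>0$, then $P_ax\Rightarrow x'$. To see this, precede $a$ with a sequence for $P_a^{-1}$.

By induction, whenever $x'$ is reachable from $x$, we have $\tau x\Rightarrow x'$ for some $\tau\in\Pi$.

The relation is also symmetric. Suppose $x\Rightarrow x'$. Recurrence gives $\tau x'\Rightarrow x$ for some $\tau$. Hence $\tau x'\Rightarrow x'$, and so $\tau^{k+1}x'\Rightarrow\tau^kx'$ for all $k$. A positive power of $\tau$ is the identity, so $x'\Rightarrow\tau x'\Rightarrow x$.

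Take the equivalence classes as blocks. The two properties show that $P_a$ permutes them and that $a$ follows the same permutation. For $\omega$, concatenate idle sequences that witness all the pairs $x\Rightarrow x'$. ∎

Let $W_z$ be the complex span of the states in $\Omega_z$. Each $M_h$ permutes these spaces, so $\mathfrak g$ preserves each of them.

Each $W_z$ is in fact irreducible. The sensors separate the states, so every submodule is spanned by states. Let $W\subseteq W_z$ be a nonzero submodule. Then $M_\omega W$ is also a submodule, and it contains a vector that is positive on all of $\Omega_z$. Hence $M_\omega W=W_z$, and $W=W_z$ by dimension.

### 6.2 The Internal Variables

By (F1), $\mathfrak g=\mathfrak c\oplus\bigoplus_j\mathfrak s_j$, where $\mathfrak c$ is the center and $\mathfrak s_j$ is simple of rank $\rho_j$. By Schur's lemma, $\mathfrak c$ acts by scalars on each block, so its elements are functions of $z$.

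A matrix that commutes with all the sensors is diagonal. The diagonal matrices in $\mathfrak g$ are therefore their own centralizer. They form a Cartan subalgebra $\mathfrak c\oplus\bigoplus_j\mathfrak h_j$, where $\mathfrak h_j$ is a Cartan subalgebra of $\mathfrak s_j$. The map $G\mapsto G\mathbf 1$ is injective on diagonal matrices, so Lemma 2 gives
$$\dim\mathfrak c+\sum_j\rho_j\le d+1.\tag{5}$$

**Beams.** By (F1), each $W_z$ is a tensor product of irreducible modules of the $\mathfrak s_j$. A *beam* $b$ is an ideal $\mathfrak s_j$ together with an isomorphism class of nontrivial $\mathfrak s_j$-modules that occurs in one of these products. Fix a module $W_b$ in the class, and let $Y_b$ be its set of weights under $\mathfrak h_j$. Then
$$W_z\cong\bigotimes_{b\in A(z)}W_b,\tag{6}$$
where $A(z)$ contains at most one beam for each ideal.

Distinct states of a block have distinct weights. So each $W_b$ has one weight vector $v_y$, up to scale, for each $y\in Y_b$. Each state of $\Omega_z$ is a multiple of one product $\bigotimes_bv_{y_b}$. This identifies $\Omega_z$ with $\prod_{b\in A(z)}Y_b$.

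**Actions.** The automorphism $G\mapsto K_aGK_a^{-1}$ permutes the simple ideals, and transports each $W_b$ to a module of the image ideal. Since $K_a$ maps $W_z$ onto $W_{\pi_az}$, uniqueness in (F1) shows that the transported modules for $A(z)$ are those for $A(\pi_az)$. This gives a permutation $\sigma_a$ of the beams and intertwining isomorphisms $T_{a,b}:W_b\to W_{\sigma_ab}$. By Schur's lemma,
$$K_a|_{W_z}=\lambda_{a,z}\bigotimes_{b\in A(z)}T_{a,b}\tag{7}$$
for nonzero scalars $\lambda_{a,z}$.

**Normalization.** Equation (7) does not yet give (1), because the multiples relating states to products of weight vectors could couple the beams. We remove them using the fact that $K_a$ is stochastic.

Replace $\omega$ with a power that fixes every beam. Then $M_\omega|_{W_z}$ is a multiple of $\bigotimes_bT_{\omega,b}$, where $T_{\omega,b}$ is the product of the local maps along $\omega$.

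By Perron's theorem, $M_\omega|_{W_z}$ has just one eigenvalue of maximum modulus, counted with multiplicity. Its left eigenvector is the functional $\Sigma$ that sums the coordinates. The eigenvalues of a tensor product are the products of the eigenvalues of its factors, so each $T_{\omega,b}$ also has just one eigenvalue of maximum modulus. Let $\ell_b$ be the corresponding left eigenvector, which does not depend on $z$. On $W_z$, the functional $\Sigma$ is then a multiple of $\bigotimes_b\ell_b$.

Since $\Sigma$ is nonzero on every state, $\ell_b$ is nonzero on every $v_y$. Scale the $v_y$ so that $\ell_b(v_y)=1$, and scale the isomorphisms (6) so that $\Sigma=\bigotimes_b\ell_b$. Each state now *equals* its product of weight vectors.

From $\Sigma K_a=\Sigma$ and (7), the functional $\ell_{\sigma_ab}T_{a,b}$ is a nonzero multiple of $\ell_b$. Scale $T_{a,b}$ so that the two are equal. Then $\lambda_{a,z}=1$, and the columns of $T_{a,b}$ sum to one. These columns are marginals of columns of $K_a$, so they are nonnegative. This proves (1).

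**Sensors.** Write $D_C=f_C+\sum_jH_{C,j}$ with $f_C\in\mathfrak c$ and $H_{C,j}\in\mathfrak h_j$. For a beam $b$ of $\mathfrak s_j$, put $f_{C,b}(y)=y(H_{C,j})$. This gives (2).

The function $f_{C,b}$ is real. Its differences are differences of values of $1_C$, and its values sum to the trace of $H_{C,j}$ on $W_b$, which is zero. Hence $f_C$ is real as well. Let $E$ be the space of real functions in $\mathfrak c$. It contains the constants, since $I=\sum_vD_{V=v}$. It is invariant under $\pi_a$, since conjugation by $K_a$ preserves the center.

We have obtained a decomposition, which we call *canonical*.

### 6.3 The Two Types of Beams

**Lemma 4.** *Every $W_b$ is minuscule.*

*Proof.* Two states that differ only in $y_b$ are separated by a sensor $C$. So $H=H_{C,j}$ takes exactly two values on $Y_b$. If $\alpha$ is a root with $\alpha(H)\ne0$, every $\alpha$-string of weights has at most two elements, and thus $|\langle y,\alpha^\vee\rangle|\le1$ for all $y\in Y_b$.

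The Weyl orbit of any root spans $\mathfrak h_j^*$, so it contains a root that is nonzero on $H$. Since $Y_b$ is invariant under the Weyl group, the bound holds for all roots. ∎

Make $b$ a table beam if $|Y_b|\le8\rho$, where $\rho$ is the rank of its ideal. By (F3), every other $W_b$ is one of the modules below. Each has a standard realization by combinations of the products $c_kc_l$ on $r\le\rho+1$ bits [Fulton and Harris, 1991, Lecture 20]. We write $u_k=(c_{2k-1}+\sqrt{-1}\,c_{2k})/2$.

| Module | $r$ | Algebra generated by | Strings spanning the module |
|---|---|---|---|
| $\Lambda^k$ of $\mathfrak{sl}_{\rho+1}$ | $\rho+1$ | $u_i^\dagger u_l$, $i\ne l$ | those with $k$ ones |
| spin of $\mathfrak{so}_{2\rho+1}$ | $\rho+1$ | $c_ic_l$, $i<l<2r$ | those of even parity |
| half-spin of $\mathfrak{so}_{2\rho}$, $\rho\ge7$ | $\rho$ | $c_ic_l$, $i<l\le2r$ | those of even parity |

The two half-spin modules differ by an automorphism, so one realization serves for both. In each row, the strings have distinct weights under a Cartan subalgebra made of linear combinations of the $\mathsf Z_i$.

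Beams related by the permutations $\sigma_a$ have the same realization. Choose an isomorphism $J_b$ from $W_b$ onto it that carries the action of $\mathfrak s_j$ to the listed algebra. By (F2), we may assume that it carries $\mathfrak h_j$ to the diagonal Cartan subalgebra. Then $J_b$ sends weight vectors to multiples of distinct strings, and each $f_{C,b}$ is affine in the bits.

It remains to check the actions. The matrix $N=J_{\sigma_ab}T_{a,b}J_b^{-1}$ normalizes the listed algebra on the listed module. It therefore induces an automorphism whose diagram symmetry fixes the highest weight.

In the last two rows, this symmetry must be trivial. In the first row, it can be nontrivial only if $2k=r$. In that case $\mathsf X_1\cdots\mathsf X_r$ induces the nontrivial symmetry. This matrix preserves the module, and it is a matchgate because it conjugates each $c_l$ to $\pm c_l$.

Inner automorphisms are induced by products of exponentials of elements of the algebra, which are also matchgates that preserve the module. So in all cases some matchgate $U$ preserves the module and induces the same automorphism as $N$. By Schur's lemma, $N$ is the restriction of a scalar multiple of $U$. Thus $b$ is a matchgate beam.

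An ideal of rank $\rho$ has at most $\rho$ beams, and each contributes at most $\max(8\rho,(\rho+1)^2)\le8\rho^2$ to the size. By (5), the size is at most
$$\dim\mathfrak c+8\sum_j\rho_j^3\le8(d+1)^3.$$
This completes the proof of Theorem 1. ∎

## 7 Tracking over Causally Closed Beams

We now return to the setting of PBT. A *causal model* is a regular model with two further properties.

- Its transitions have the form $\prod_VP(V'|pa(V'),a)$, with all parents in the previous time slice.
- Its variables are covered by sets $B$, the *causal beams*, each containing the parents of its members. The sensors are all the events that depend on a single causal beam.

For a block $z$ of the canonical decomposition, call a variable *settled* if it and all its causal ancestors are constant on $\Omega_z$. Link two unsettled variables when they lie in a common causal beam. The connected components are the *clusters* at $z$.

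Let $\mathcal L$ be the real span of $E$ and of the indicators of the events "$b$ is active and $y_b=y$". The positive distributions of the form (3) are those whose logarithm lies in $\mathcal L$, so they have $\dim\mathcal L-1$ free parameters.

**Theorem 3.** *In the canonical decomposition of a causal model, the internal variables of each block are the joint values $X_Q$ of its clusters $Q$. With all beams taken as tables, the size is at most $2(d+1)$, and*
$$d=\dim\mathcal L-1.$$

The key is that a sensor scope that distinguishes three classes of values within a beam forces the beam to be a full table. Call a function of weights *affine* if it has the form $y\mapsto y(H)+\text{const}$, with $H$ in the Cartan subalgebra.

**Lemma 5.** *Let $W$ be a minuscule module of a simple algebra $\mathfrak s$. Suppose that its weight set $Y$ splits into three nonempty classes with affine indicators. Then $\mathfrak s$ acts as the whole of $\mathfrak{sl}(W)$.*

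*Proof.* The *tail* of a root $\alpha$ is the set of $y\in Y$ with $y+\alpha\in Y$. The function $\langle\cdot,\alpha^\vee\rangle$ is $-1$ on the tail, $+1$ on the tail shifted by $\alpha$, and $0$ elsewhere. The root vector $e_\alpha$ maps $v_y$ to a nonzero multiple of $v_{y+\alpha}$ when $y$ is in the tail, and to zero otherwise.

Call $\alpha$ *crossing* if it joins weights of different classes. As the indicators are affine, its whole tail then lies in one class and is shifted into one other class.

Let $H$ in the Cartan subalgebra take a different constant value on each class. The crossing roots are those with $\alpha(H)\ne0$. The subalgebra generated by their root vectors is normalized by the centralizer of $H$, so it is an ideal and equals $\mathfrak s$. By irreducibility, the graph on $Y$ with edges $\{y,y+\alpha\}$, for crossing $\alpha$, is connected.

Call a weight *mixed* if it has edges to both other classes. Some weight is mixed, since otherwise all the edges would join the same two classes. Let $y$ be mixed, with edges $\alpha$ and $\beta$ to different classes. We make two observations.

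- *The tails of $\alpha$ and $\beta$ are equal.* For $w$ in the tail of $\alpha$, the weight $w+\alpha$ is in the class that $\beta$ does not touch, so $\langle w+\alpha,\beta^\vee\rangle=0$. Thus $\langle\cdot,\beta^\vee\rangle$ is constant on the tail of $\alpha$, and its value at $y$ is $-1$. This gives one inclusion, and the other is symmetric.
- *The weight $y+\alpha$ is mixed.* Since $e_\beta v_{y+\alpha}=0$, the bracket $[e_\beta,e_{-\alpha}]$ maps $v_{y+\alpha}$ to a nonzero multiple of $v_{y+\beta}$. So $\beta-\alpha$ is a root, and $y+\alpha$ has the edges $-\alpha$ and $\beta-\alpha$.

By connectivity, all weights are mixed. All the edges at a weight $y$ therefore have the same tail, which we call $Y(y)$.

Suppose that $y+\delta\in Y(y)$. For each edge $\alpha$ at $y$, the weight $y+\alpha+\delta$ lies in the tail of $-\alpha$, which is $Y(y+\alpha)$. By connectivity, $Y+\delta\subseteq Y$. As $Y$ is finite, $\delta=0$.

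So every crossing root vector has a single nonzero entry. Such matrices, taken in both directions along the edges of a connected graph, generate $\mathfrak{sl}(W)$. ∎

*Proof of Theorem 3.* There are four steps.

**Clusters evolve independently.** Let $S$ be a causally closed set with $X_S$ constant on $\Omega_z$. The next value of $X_S$ then has the same distribution from every state of $\Omega_z$. Hence $K_a$ followed by marginalization onto $S$ has rank one on $W_z$. As $K_aW_z=W_{\pi_az}$, the value $X_S$ is constant on $\Omega_{\pi_az}$. The $\pi_a$ are permutations, so the settled variables and the clusters are the same throughout the orbit of $z$.

The parents of a variable in a cluster are settled or in that cluster. So, from each block of the orbit, each action is a product of one kernel per cluster. The same holds for $\omega$. Its columns have whole blocks as supports, so each block is the product of its projections on the clusters. Write $W_z=\bigotimes_QW_{z,Q}$ accordingly.

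Each sensor involves at most one cluster. Thus each matrix $M_h^{-1}D_CM_h$ acts on a single factor $W_{z,Q}$. It follows that each simple ideal acts on $W_z$ by a tensor product of representations on the $W_{z,Q}$.

**Clusters are beams.** By Lemma 1, each $X_B$ depends on at most one $y_b$ in $\Omega_z$. Two causal beams that share an unsettled variable also share its ancestors, and hence share a nonconstant variable. They therefore depend on the same $y_b$. So each $X_Q$ is a nonconstant function of a single $y_b$.

The ideal of $b$ acts nontrivially on $W_{z,Q}$. Otherwise it would commute with the indicators of $X_Q$, which are not scalars on the irreducible module $W_b$.

If two clusters depended on the same $y_b$, a coroot of that ideal would have top eigenvalue at least one on each of their factors, and so at least two on $W_z$. This contradicts Lemma 4. The clusters together determine the state within the block, so each $y_b$ corresponds bijectively to one $X_Q$.

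**Each ideal has one beam, on which it acts as $\mathfrak{sl}(W_b)$.** If $|Y_b|=2$, the ideal is $\mathfrak{sl}_2$, which has no other minuscule module.

Let $|Y_b|\ge3$, and let $b$ correspond to the cluster $Q$ at $z$. Some causal beam $B$ that meets $Q$ takes at least three values on $\Omega_z$. If none did, causal beams sharing a nonconstant variable would induce the same two-class partition, and $X_Q$ would have only two values. By (2), the indicators of $X_B$ are affine on $Y_b$. Lemma 5 now shows that the ideal acts as $\mathfrak{sl}(W_b)$.

Suppose that the ideal had a second beam $b'$. The same argument applies to $b'$, so $W_{b'}$ has the dimension of $W_b$ and must be its dual. Thus $Y_{b'}=-Y_b$ and $f_{C,b'}(-y)=-f_{C,b}(y)$.

Let $C_1$ and $C_2$ be the events for two of the values of $X_B$ on $\Omega_z$. In a block where $b'$ is active, $C_i$ holds at $y_{b'}=-y$ exactly when it fails at $y_b=y$ in $\Omega_z$. Choosing $y$ where $X_B$ takes a third value makes both events hold. This is impossible, as they are disjoint.

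**Counting.** We now have $|Y_b|=\rho_j+1\le2\rho_j$ for the single beam of each ideal. The bound on the size follows from (5).

For distinct $y,y'\in Y_b$, the algebra $\mathfrak g$ contains an element that acts as the matrix unit $v_{y'}\mapsto v_y$ wherever $b$ is active, and as zero elsewhere. Applied to $\mathbf 1$, it gives the indicator of "$b$ is active and $y_b=y$". Also $E\subseteq\mathfrak c\mathbf 1$. So $\mathcal L\subseteq\mathfrak g\mathbf 1$, and Lemma 2 gives $d\ge\dim\mathcal L-1$.

Conversely, $\log B^h\in\mathcal L$ by (3). Storing it modulo constants is a filter of dimension $\dim\mathcal L-1$. ∎

In a common case, the dimension can be read off the network. Call a variable *static* if it never changes and is its own only parent.

**Corollary 1.** *Suppose that a causal model has an action sequence that can take each state to every state with the same static values. Repeatedly merge causal beams that share a non-static variable. Then $d$ is exactly the number of free parameters of the positive distributions that factor over the merged beams.*

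*Proof.* The merged beams are causally closed and share only static variables. PBT is exact over them, which gives the upper bound.

For the lower bound, we show that every function of a merged beam lies in $\mathcal L$. For a causal beam with only static variables, this follows from (2).

By hypothesis, the blocks are the values of the static variables, and the clusters are the same in every block. Each remaining merged beam consists of a cluster $Q$ and the set $S$ of static variables that share a causal beam with it.

Let $b$ correspond to $Q$ at $z$, and suppose that $b$ is also active at $z'$. By Lemma 1, a sensor with nonconstant $f_{C,b}$ is the same function of $y_b$ on both blocks. Applied to the sensors $V=v$ for $V\in Q$, this shows that $X_Q$ is the same function of $y_b$ on both. Now conjoin $V=v$ with the value at $z$ of a static variable in a causal beam of $V$. These sensors show that $z'$ agrees with $z$ on $S$.

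So each event "$b$ is active and $y_b=y$" fixes $X_{Q\cup S}$. As $b$ ranges over the beams for $Q$, these events partition $\Omega$. Every function of $X_{Q\cup S}$ therefore lies in $\mathcal L$. ∎

*Example:* In 1-line SLAM, there are $n\geq2$ cells with two colors each, and the causal beams are $\{L,M_i\}$, where $L$ is the location and $M_i$ is the color of cell $i$. Suppose that moves fail with a probability strictly between 0 and 1, and that walls leave the agent in place. The transition matrices are triangular with positive diagonals. A sequence of $n$ left moves followed by $n$ right moves can take any location to any other. So the corollary applies, and all the beams merge. With arbitrary soft evidence on the beams, $d=n2^n-1$.

*Example:* In Minesweeper with soft evidence on its beams, the mines are static and nothing merges. The $O(n)$ free parameters of the PBT factors are then both necessary and sufficient. If instead each of the $n$ cells flips independently at every step with probability $\epsilon\in(0,1/2)$, however small, then $d=2^n-1$.

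## 8 Discussion

For regular models, backward determinism is necessary for compact exact tracking, once beams may be re-encoded, depend on the context, and be tracked by matchgates. Matchgates are the only new type of beam, and they are not needed when evidence can bear on whole causal beams. In that case, a noisy shared variable as in Corollary 1 forces an exact tracker to pay for the union of its beams. This supports the decision of Bonet and Geffner to approximate at that point.

The results concern memory and exact marginals. They do not bound approximate trackers, and they do not say that a decomposition, or marginals from its factors, can be computed quickly. They use evidence of every strength, so they do not apply directly to a tracker built for one fixed finite table of sensing probabilities. Some condition such as continuity is needed, since one real number could otherwise encode the whole history.

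Invertibility cannot simply be dropped. Take binary variables with arbitrary soft evidence on the pairs $\{V_0,V_i\}$, $i=1,\dots,n$, and one action that redraws the whole state uniformly. Beliefs factor over the pairs, so $d=O(n)$. Yet the action forces a single block, and Lemma 1 then forces a beam with $2^{n+1}$ values. Its transition matrix is singular, so it cannot be a matchgate beam. Extending the characterization to actions that erase information, and to changes that cannot be undone, remains open.
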